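# Conformists and Nonconformists on Weighted Networks: A Small Maximum Cut Slows Fluctuations, in the Worst Case Only Logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large well-mixed populations of conformists, nonconformists, and imitators, fluctuations in the proportions of two strategies are known to vanish. The question was left open for structured populations. We study it on undirected weighted networks under uniformly random activation, counting agents in proportion to their degrees. Let $\nu$ measure the excess of the maximum cut over half of the total weight, together with the weight of self-loops. For every placement of conformists and nonconformists and all thresholds, we prove that the long-run fluctuation per unit time and the average dissatisfaction are $O(1/\log(2/\nu))$. They therefore vanish on two-sided expanders and random graphs of growing degree, and on networks of large overlapping groups. The fluctuation bound is sharp. We construct weighted networks of $N$ agents, with $\nu$ polynomially small in $N$, on which the mean dynamics allow no periodic oscillation of the proportions. Yet in the discrete population the proportion of a strategy almost surely crosses a fixed interval forever, on average once every $O(\log N)$ revisions per agent. Finally, if imitators copy their highest-earning neighbor, two communities suffice for large oscillations whose frequency does not decay with population size.

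## 1. Introduction

People who repeatedly choose between two options react differently to the choices around them. *Conformists* adopt a strategy once enough others use it, *nonconformists* abandon it at that point, and *imitators* copy whoever does best. A simple graph occupied only by conformists, or only by nonconformists, equilibrates under asynchronous revisions [11]. A mixture may fluctuate forever, even when it is well mixed [10, 12].

Aghaeeyan and Ramazi showed that in well-mixed populations these fluctuations fade as the population grows. They treated best-responders in [2], imitators in [3], and all three kinds together in [1]. Their method reduces the mean dynamics to a scalar differential inclusion and transfers its convergence to the invariant measures of the discrete dynamics by stochastic approximation [14]. Structured populations are left open in [1]. On a network, each agent observes a different proportion, so there is no scalar reduction and no limit system of fixed dimension.

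The results that we know for mixtures on networks depend on where the agents are placed. Arditti et al. [4] prove convergence when the conformists form a cohesive and indecomposable set. Zhang et al. [16] and Cao, Sánchez, and Zhang [5] give homophily conditions for the existence of equilibria. They also approximate the dynamics by a planar mean-field equation, which in [5] has limit cycles only if a $2\times2$ matrix of edge counts is indefinite. These works do not bound the fluctuations of the discrete process for an arbitrary placement.

Our contribution is threefold.

1. We bound fluctuations and dissatisfaction on every undirected weighted network in terms of one graph parameter, the *cut surplus* $\nu$. The long-run bound is $O(1/\log(2/\nu))$, for every placement and all thresholds. The time needed to approach it does not depend on the population size (Theorem 1).
2. We show that the fluctuation bound is sharp for weighted networks. Fluctuations of the size of a single agent can drive a population-wide cycle of logarithmic period, although the mean dynamics have a Lyapunov function (Theorem 2).
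3. We show that no such bound holds when imitators copy their highest-earning neighbor (Theorem 3).

Several ingredients come from other fields. The Lyapunov function of Section 4 is the analogue of the one used by Kuehn and Tölle [9] for neural fields with nonnegative definite kernels. Representing a function by threshold units through the Radon transform is classical [8]. The device that turns microscopic fluctuations into directed motion in Theorem 2 is a ratchet, as in the theory of Brownian motors [13].

### Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. The indicator of a set or statement is $\mathbf 1$. The oscillation of a function is its supremum minus its infimum. We identify $\mathbb C$ with $\mathbb R^2$, and write $\mathrm i$ for the imaginary unit and $a\cdot b$ for the Euclidean inner product.

## 2. Problem Formulation

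A *network* on $N$ agents is a symmetric matrix of weights $J_{ij}\ge0$ with positive degrees $d_i=\sum_jJ_{ij}$. Loops are allowed. Put
$$\mathrm{vol}=\sum_id_i,\qquad p_i=\frac{d_i}{\mathrm{vol}},\qquad W_{ij}=\frac{J_{ij}}{d_i}.$$
We use the inner product $\langle f,g\rangle=\sum_ip_if_ig_i$, its norm $\|\cdot\|$, and the quadratic form $Q(f)=\langle f,Wf\rangle$.

The state is $x\in\{0,1\}^N$, where $x_i=1$ if agent $i$ plays $\mathtt A$ and $x_i=0$ if she plays $\mathtt B$. She observes the proportion $y_i=(Wx)_i$. The degree-weighted proportion of $\mathtt A$-players is
$$\bar x=\sum_ip_ix_i=\sum_ip_iy_i .$$

Agents are activated by independent Poisson clocks of rate one. The activation sequence is thus independent and uniform, and one unit of time is one revision per agent on average. An active agent sets $x_i=F_i(y_i)$, where $F_i:[0,1]\to\{0,1\}$ is her *rule*. She is *dissatisfied* when $x_i\ne F_i(y_i)$.

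**Definition 1.** A rule has *at most $L$ switches*, $L\ge1$, if it is a constant plus at most $L$ terms $\pm\mathbf 1_{\mathcal H}$, where each $\mathcal H$ is a half-line $[\tau,\infty)$ or $(\tau,\infty)$. The endpoints $\tau$ are its *thresholds*.

A conformist has $F_i(y)=\mathbf 1[y\ge\tau_i]$, and a nonconformist has $F_i(y)=\mathbf 1[y\le\tau_i]$. Every best-responder with a $2\times2$ payoff matrix has at most one switch.

The imitation rule of [1] extends to networks in two ways. Suppose that there are $P$ payoff types, with affine utilities $u^{\mathtt A}_k,u^{\mathtt B}_k$.

- A *type imitator* uses $F_i(y)=\mathbf 1[\max_ku_k^{\mathtt A}(y)\ge\max_ku_k^{\mathtt B}(y)]$. This rule has at most $2P$ switches. In a well-mixed population it agrees with that of [1] whenever both maxima are earned by some agents.
- A *neighbor imitator* copies a highest-earning neighbor, where agent $j$ earns the utility of her current strategy at $y_j$. This rule is not a function of $y_i$, and it appears only in Theorem 3.

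**Definition 2.** The *cut surplus* of the network is
$$\nu=\nu_0+\sum_ip_iW_{ii},\qquad\text{where}\quad \nu_0=-\min_{f\in[-1,1]^N}Q(f).$$

We have $\nu\le1$, and a random bisection shows that $\nu>0$. Without loops, $Q$ is affine in each coordinate, so its minimum is attained at a sign vector. A maximum cut then carries exactly the fraction $(1+\nu)/2$ of the edge weight.

**Example 1.** The cut surplus is small in the following cases.

- The well-mixed population of [1] has $J_{ij}=1$ and $\nu=1/N$.
- Without loops, $\nu\le|\lambda_{\min}(W)|$. This is at most $2/\sqrt d$ for a non-bipartite $d$-regular Ramanujan graph.
- Let agents belong to arbitrarily overlapping groups of size at least $g$, and let $J_{ij}$, $i\neq j$, count their common groups. Then $\nu\le1/(g-1)$, since each group contributes a square minus its diagonal.
- Let edges be independent, with probabilities given by a positive semidefinite matrix with entries in $[0,1]$, and let the expected average degree be $d\ge1$. Bernstein's inequality and a union bound over cuts give $\nu=O(d^{-1/2})$ with high probability. This includes Erdős–Rényi graphs.

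**Definition 3.** The *amplitude* at time $t$ and the *dissatisfaction* at state $x$ are
$$\mathrm{Amp}(t)=\Big(\sum_ip_i\big(\operatorname{osc}_{[t,t+1]}y_i\big)^2\Big)^{1/2},\qquad \mathrm{Dis}(x)=\sum_ip_i\operatorname{dist}\big(y_i,F_i^{-1}(x_i)\big),$$
where the distance to the empty set is one. For an interval $I$, let $U_T(I)$ be the number of upcrossings of $I$ by $\bar x(0),\bar x(1),\dots,\bar x(T)$.

For a best-responder with threshold in $(0,1)$, the distance in $\mathrm{Dis}$ is her utility loss divided by the absolute slope of $u^{\mathtt A}-u^{\mathtt B}$. A state with small dissatisfaction is therefore an approximate Nash equilibrium.

Some condition on the network is needed. Disjoint pairs of one conformist and one nonconformist have $\nu=1$, and their amplitude and dissatisfaction stay of order one. Does a small cut surplus suffice to make them vanish, and how fast?

## 3. Background

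The state is a finite Markov chain. Its generator $\mathcal L$ flips each dissatisfied agent at rate one. For every function $f$, the process $f(x(t))-\int_0^t\mathcal Lf(x(s))\,ds$ is a martingale (Dynkin's formula), and $\mathbb E\,\mathcal Lf=0$ under every invariant measure. The chain almost surely enters a closed class, and its time averages converge to expectations under the invariant measure of that class.

We use two classical results.

*Maximal inequality* [6]. For nonnegative numbers $a_0,a_1,\dots$,
$$\sum_{j\ge0}\Big(\sup_{m\ge1}\frac{a_j+\dots+a_{j+m-1}}m\Big)^2\le4\sum_{j\ge0}a_j^2.\tag{1}$$

*Radon inversion in odd dimension* [7, Chapter I]. For $H\in C_c^\infty(\mathbb R^5)$ there is $\hat H\in C_c^\infty(S^4\times\mathbb R)$ with
$$H(u)=\int_{S^4}\hat H(\omega,\omega\cdot u)\,d\omega .\tag{2}$$
Here $\hat H(\omega,b)$ is a constant times the fourth $b$-derivative of the Radon transform of $H$.

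## 4. The link to the continuous-time dynamics

**Definition 4.** The *mean dynamics* on $[0,1]^N$ are $\dot x_i\in\mathcal F_i(y_i)-x_i$, where $\mathcal F_i(y)=[0,1]$ at the thresholds of agent $i$ and $\mathcal F_i(y)=\{F_i(y)\}$ elsewhere.

Define
$$V(x)=\sum_ip_i\int_0^{y_i}F_i(u)\,du-\tfrac12Q(x),\tag{3}$$
which takes values in $[-\frac12,1]$. The cut surplus enters through the following lemma. All proofs are in the appendix.

**Lemma 1.** *For $f\in[-1,1]^N$ we have $\|Wf\|^2\le Q(f)+4\nu_0$. Moreover, $\sum_{i,j}p_iW_{ij}^2\le5\nu$.*

**Proposition 1.** *Every solution of the mean dynamics satisfies*
$$\int_0^T\|\dot y\|^2dt\le\tfrac32+4\nu_0T,\qquad \limsup_{T\to\infty}\frac{U_T(I)}T\le\frac{2\sqrt{\nu_0}}{|I|}.$$
*In particular, if $J$ is positive semidefinite, then $y$ is constant along every periodic solution.*

The argument does not carry over to the discrete dynamics. An observed proportion can jump back and forth across a threshold, and these jumps can decrease $V$ at a rate of order one, however large the population is. The next section shows that the conclusion changes as well.

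## 5. Main results

**Theorem 1.** *Consider any network with cut surplus $\nu$, any rules with at most $L$ switches, and any initial distribution. For every $T\ge1$,*
$$\Big(\frac1T\int_0^T\mathbb E\,\mathrm{Amp}(t)^2\,dt\Big)^{1/2}+\frac1T\int_0^T\mathbb E\,\mathrm{Dis}(x(t))\,dt\le C\Big(\frac L{\log(2/\nu)}+\frac1{\sqrt T}\Big).$$

No genericity is assumed, and every agent may have her own thresholds.

**Corollary 1.** *Under the conditions of Theorem 1, every invariant measure satisfies*
$$\big(\mathbb E\,\mathrm{Amp}(0)^2\big)^{1/2}+\mathbb E\,\mathrm{Dis}\le\frac{CL}{\log(2/\nu)}.$$
*From every initial state and for every interval $I$, almost surely,*
$$\limsup_{T\to\infty}\frac{U_T(I)}T\le\frac{CL}{|I|\log(2/\nu)}.$$

In words, as $\nu\to0$ with $L$ fixed, the invariant measures concentrate on approximate equilibria, and fluctuations vanish over time windows much shorter than $\log(1/\nu)$. They need not vanish over longer windows.

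**Theorem 2.** *There are constants $c,C>0$ and an interval $I$ of positive length with the following property. For every large integer $K$ there is a weighted network with*
$$2^{K/2}\le N\le C^K,\qquad\nu\le2^{-K/2},$$
*occupied only by conformists and nonconformists with thresholds in $(0,1)$, such that from every initial state, almost surely,*
$$\liminf_{T\to\infty}\frac{U_T(I)}T\ge\frac cK.$$
*Also, $\mathbb E\,\mathrm{Amp}(0)\ge c/K$ under every invariant measure. The network can be chosen without loops, or with loops and with $J$ positive semidefinite.*

The amplitude and frequency bounds of Corollary 1 are therefore sharp for $L=1$.

**Remark 1.** In the positive semidefinite version, the mean dynamics cross $I$ with frequency zero, while the discrete population does so with frequency of order $1/\log N$. This does not contradict [14], because the dimension of the mean dynamics grows with $K$. Logarithmic periods are known for noisy heteroclinic cycles [15], but there the deterministic flow already contains a cycle. Here the Lyapunov function (3) excludes one.

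**Theorem 3.** *Let $n$ be an odd multiple of three. Take two communities of $n$ agents, with weight $1$ within a community, loops included, and weight $1/2$ across, so that $\nu=2/(3n)$. There is a population of conformists, nonconformists, and neighbor imitators, with fixed proportions and payoff matrices, such that for all large $n$ and every initial state, almost surely,*
$$\liminf_{T\to\infty}\frac{U_T([0.45,0.55])}T\ge c .$$

## 6. Supporting Results

### 6.1 Displacements and threshold crossings

Fix $T\ge1$, and let $\mathsf t$ be an exponential time of mean $T$, independent of the dynamics. Write $x^s=x(\mathsf t+s)$ and $y^s=Wx^s$. Let $\mathcal H_{il}$ and $\tau_{il}$ be the half-lines and thresholds of agent $i$. Define
$$D(s)^2=\mathbb E\|y^s-y^0\|^2,$$
$$B(s)=\mathbb E\sum_{i,l}p_i\,|y_i^0-\tau_{il}|\;\mathbf 1\big[\mathbf 1_{\mathcal H_{il}}(y_i^s)\ne\mathbf 1_{\mathcal H_{il}}(y_i^0)\big],\qquad G(s)=2\int_0^sB.$$

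The first lemma says that movement requires threshold crossings. The second says that the crossings at all scales together are controlled by the movement at the finest of these scales.

**Lemma 2.** *For $s\ge0$, we have $D(s)^2\le G(s)+2s^2/T+5\nu$.*

**Lemma 3.** *For $0<h\le1$, we have $\sum_{1\le m\le2/h}m^{-2}B(mh)\le4eL\,D(h)$.*

Together they give a Riccati inequality in the variable $\log(1/h)$. Its solutions blow up unless they start small, which yields Theorem 1.

### 6.2 The population of Theorem 2

We build $K+1$ planar aggregate variables, called *gears*. Each stays near a circle and turns twice as fast as the previous one. The smallest gear is turned by the fluctuations of a well-mixed group of conformists and nonconformists, called the *motor*. The largest gear determines $\bar x$.

The next lemma lets threshold agents produce a prescribed gradient.

**Lemma 4.** *Let $H\in C_c^\infty(\mathbb R^j)$ with $j\le4$. There is $C_H$ such that, for each $\epsilon\in(0,1)$, there are at most $C_H\epsilon^{-5}$ quadruples $(c_i,\mu_i,\omega_i,b_i)$ with the following properties.*

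1. *We have $c_i=\pm1$, $0<\mu_i\le C_H\epsilon$, $\sum_i\mu_i\le C_H$, and $|b_i|\le C_H$. The vector $\omega_i\in\mathbb R^j$ has length at most one and a nonnegative last coordinate.*
2. *Let $u\in\mathbb R^j$, $e\ge0$, and $t_i\in\{\pm\frac12\}$. Suppose that $t_i=\frac{c_i}2\operatorname{sgn}(\omega_i\cdot u-b_i)$ whenever $|\omega_i\cdot u-b_i|>e$. Then*
$$\Big|\sum_i\mu_it_i\omega_i-\nabla H(u)\Big|\le C_H\big(e+\epsilon(1+|u|)\big).$$

**Fixed functions.** Choose the following smooth functions, independently of $K$.

- $\chi$ takes values in $[0,1]$, equals $1$ on $[\frac34,\frac54]$, and vanishes outside $[\frac12,\frac32]$.
- $\chi_0$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- $\psi$ and $\psi_*$ are $2\pi$-periodic with mean zero, and have primitives $\Psi$ and $\Psi_*$. We require $|\psi|\le1$, $\psi=1$ on some arc, and $\psi_*=200$ outside $[-0.1,0.1]$ modulo $2\pi$.
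- $\beta(\rho)$ equals $2\rho$ on $[0,\frac14]$, is positive on $(0,1)$, negative on $(1,4)$, and zero on $[4,\infty)$. We require $\beta'(1)<0$, and $|\beta|\ge1+|\chi'|(4\|\Psi\|_\infty+\|\Psi_*\|_\infty)$ on the support of $\chi'$.

For $u\in\mathbb C$, put $H_1(u)=-\int_{|u|}^\infty\beta(\rho)\,d\rho$ and $H_2(u)=-\int_{|u|}^\infty\rho\chi_0(\rho)\,d\rho$. Let $S$ be a large absolute constant, fixed in the proof of Lemma 8.

**Scales.** Let $\lambda$ be the power of two in $[\|\psi_*\|_\infty K,\,2\|\psi_*\|_\infty K)$. For $0\le k\le K$, set
$$r_k=2^{-k},\qquad\kappa_k=1+\frac kK,\qquad R_k=r_k\sqrt{m_k},\qquad n=\frac{2^K}\lambda,$$
where $m_0=K$, $m_K=\lambda$, and $m_k=1$ otherwise.

Let $\eta=C_0^{-K}$ and $\epsilon=\eta^3$, where the constant $C_0$ is chosen last. We write $X\lesssim Y$ if $X\le C^KY$ with $C$ independent of $K$ and $C_0$.

**Potential.** For $w=(w_0,\dots,w_K,w_*)\in\mathbb C^{K+1}\times\mathbb R$, write
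$$u_k=\frac{w_k}{R_k}=\rho_ke^{\mathrm i\theta_k},\qquad s=nw_*,\qquad\phi_k=\theta_k-2\theta_{k-1},\qquad\vartheta=\theta_K-\pi s,$$
with $\theta_k=0$ when $w_k=0$. Define
$$\begin{aligned}\mathcal U(w)={}&\sum_{k=0}^K\big[R_k(1+R_k)H_1(u_k)+R_k^2H_2(u_k)\big]-\sum_{k=1}^K\kappa_kr_k\,\chi(\rho_{k-1})\chi(\rho_k)\Psi(\phi_k)\\&+r_K\,\chi(\rho_K)\,\chi_0(|s|/S)\,\Psi_*(\vartheta).\end{aligned}\tag{4}$$
The first sum holds the gears on circles, the second links consecutive gears, and the last term is the ratchet.

Each term has the form $\gamma H(\Gamma w)$. Here $\gamma>0$, $H$ is one of four fixed smooth compactly supported functions, and the linear map $\Gamma$ returns $u_k$, $(u_{k-1},u_k)$, or $(u_K,s)$.

**Agents.** Each agent receives a vector $a_i$. It has coordinates named $w_0,\dots,w_K,w_*$, and real coordinates named $\zeta_k,\zeta_k'$ for $0\le k\le K$. Unspecified coordinates are zero. We set $J_{ij}=a_i\cdot a_j$ for $i\ne j$. In the *loop-free version* $J_{ii}=0$, and in the *looped version* $J_{ii}=|a_i|^2$.

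Put $\sigma_i=x_i-\frac12$ and $z=\sum_ia_i\sigma_i$. From now on, $w_k,w_*,\zeta_k$ denote the coordinates of $z$. The *field* of agent $i$ is $d_i(y_i-\frac12)$. It equals $a_i\cdot z$ in the looped version and $a_i\cdot z-|a_i|^2\sigma_i$ in the loop-free version. An agent of *level* $l_i$ has threshold $\frac12+l_i/d_i$, so she compares her field with $l_i$.

There are four kinds of agents.

1. *Shapers.* For each term $\gamma H(\Gamma w)$ of (4), take one agent for each quadruple of Lemma 4. Her $w$-part is $\gamma\mu_i\Gamma^\top\omega_i$. Her $\zeta_k$-coordinate is $\gamma\mu_i/R_k$ for each $k$ such that $u_k$ occurs in the term. Her level is $\gamma\mu_ib_i$. She is a conformist if $c_i=1$ and a nonconformist otherwise.
2. *Kickers.* For each $k$, take a nonconformist of level zero with coordinates $\eta$ on $w_k$, $\eta$ on $\zeta_k$, and $\eta^{1/4}$ on $\zeta'_k$. In the loop-free version, add a conformist with the same vector and level.
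3. *Anchors.* For each $k$, take $\lceil C_1(1+R_k)/\epsilon\rceil$ nonconformists of level zero with coordinate $\epsilon$ on $\zeta_k$.
4. *Motor.* Take $3n$ nonconformists and $n$ conformists with coordinate $1/n$ on $w_*$. The nonconformists have level zero. The conformists have a positive level below every positive value that their fields can take.

The $\zeta_k$-coordinates of the shapers and kickers sum to $O(1+R_k)$. We choose the constant $C_1>2\max_HC_H$ so large that those of the anchors exceed this sum by at least $2$.

Define the deviation
$$\delta=\max_k\big(|\rho_k-1|+|\zeta_k|\big).$$
Define the torques $q_k$ and speeds $v_k$ by
$$q_0=0,\qquad q_k=\kappa_k\psi(\phi_k)\ \ (1\le k\le K),\qquad q_{K+1}=\chi_0(|s|/S)\psi_*(\vartheta),\qquad v_k=\frac{q_{k+1}-q_k}{m_k}.$$

The following lemmas hold in both versions, for large $C_0$ and $K$. Expectations refer to an arbitrary invariant measure.

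**Lemma 5.** *The weights are nonnegative, the thresholds lie in $(0,1)$, $2^{K/2}\le N\lesssim\epsilon^{-5}$, and $\nu\le2^{-K/2}$. There are an absolute constant $c_1>0$, a number $\alpha\in[c_1,C]$, and an angle $\theta^*$ such that*
$$\bar x=\tfrac12+\alpha\cos(\theta_0-\theta^*)+O(1/K)\qquad\text{whenever }\delta\le1/K.$$

**Lemma 6.** *We have $\mathbb E\,\delta^2\lesssim\eta^{1/2}$. At every state,*
$$\big|\mathcal Lu_k-\mathrm i\,u_kv_k/r_k\big|\lesssim\delta+\eta.\tag{5}$$

**Lemma 7.** *For $1\le k\le K$, we have $\mathbb Ev_{k-1}\ge\mathbb Ev_k-K^{-3}$.*

**Lemma 8.** *We have $\mathbb Ev_K\ge1/(4\lambda)$.*

## 7. Concluding Remarks

For conformists, nonconformists, and type imitators with a bounded number of payoff types, a small cut surplus makes fluctuations vanish over bounded time windows, wherever the agents are placed. On weighted networks, this protection lasts for a time of order $\log(1/\nu)$ in the worst case. Large recurring swings in a structured population are thus compatible with affine utilities and with mean dynamics that cannot sustain a periodic oscillation. With neighbor imitators, two communities already produce such swings on a bounded time scale.

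The construction in Theorem 2 uses very unequal weights. We do not know whether unweighted graphs admit a faster rate, or whether the bound on dissatisfaction is sharp.

## Appendix

### Proof of Lemma 1

The matrix $W$ is self-adjoint for $\langle\cdot,\cdot\rangle$, has norm one, and maps $[-1,1]^N$ into itself. Hence
$$-4\nu_0\le Q(f-Wf)=Q(f)-2\|Wf\|^2+Q(Wf)\le Q(f)-\|Wf\|^2 .$$
Averaging over uniformly random sign vectors $f$ gives the second claim. ∎

### Proof of Proposition 1

Write $\dot x=b-x$ with $b_i\in\mathcal F_i(y_i)$. At almost every time at which $y_i$ equals a threshold, $\dot y_i=0$. Therefore, almost everywhere,
$$\dot V=\langle b,\dot y\rangle-\langle x,\dot y\rangle=Q(\dot x)\ge\|\dot y\|^2-4\nu_0 .$$
Integration gives the first bound. The second follows from $|I|\,U_T(I)\le\int_0^T\|\dot y\|$ and the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 2

Put $b_i^s=F_i(y_i^s)$ and $M(s)=\mathbb E\,Q(x^s-x^0)$. Dynkin's formula gives
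$$M'(s)=2\,\mathbb E\langle b^s-x^s,y^s-y^0\rangle+\mathbb E\sum_ip_iW_{ii}(b^s_i-x^s_i)^2 .$$
The last term is at most $\nu$. By symmetry,
$$2\langle x^s,y^s-y^0\rangle=Q(x^s-x^0)+Q(x^s)-Q(x^0).$$
Using (3), we obtain
$$M'+M\le2\,\mathbb E\sum_ip_i\int_{y_i^0}^{y_i^s}\big(F_i(y_i^s)-F_i(u)\big)du+2\,\mathbb E\big[V(x^s)-V(x^0)\big]+\nu .$$

The integral is linear in $F_i$. For the indicator of a half-line with endpoint $\tau$, it equals $|y_i^0-\tau|$ if exactly one of $y_i^0,y_i^s$ lies in the half-line, and zero otherwise. So the first term on the right is at most $2B(s)$.

The laws of $\mathsf t+s$ and $\mathsf t$ are within $s/T$ in total variation, so the second term is at most $3s/T$. Since $M(0)=0$,
$$M(s)\le\int_0^se^{u-s}\big(2B(u)+3u/T+\nu\big)du\le G(s)+2s^2/T+\nu .$$
Lemma 1 completes the proof. ∎

### Proof of Lemma 3

Define
$$\Delta_i(t)=|y_i(t+h)-y_i(t)|,\qquad\Delta_i^*(t)=\max_{1\le m\le2/h}\frac1m\sum_{j=0}^{m-1}\Delta_i(t+jh).$$
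Fix $i$ and $l$. Let $m_0\le2/h$ be the first $m$, if any, for which the indicator in $B(mh)$ equals one. The threshold then lies between $y_i^0$ and $y_i^{m_0h}$, so
$$|y_i^0-\tau_{il}|\le m_0\,\Delta_i^*(\mathsf t).$$
As $\sum_{m\ge m_0}m^{-2}\le2/m_0$, the sum in the lemma is at most $2L\sum_ip_i\,\mathbb E\Delta_i^*(\mathsf t)$.

Apply (1) to $a_j=e^{-(t+jh)/(2T)}\Delta_i(t+jh)$ and integrate over $t\in[0,h)$. The exponential weight changes by a factor of at most $e$ over a window of length two. Hence $\mathbb E\Delta_i^*(\mathsf t)^2\le4e^2\,\mathbb E\Delta_i(\mathsf t)^2$. The Cauchy–Schwarz inequality gives the claim. ∎

### Proof of Theorem 1

Put $\ell=\frac18\log(1/\nu)$. We may assume $\ell\ge1$, since amplitude and dissatisfaction never exceed one. For every nonnegative process $X$,
$$\mathbb EX(\mathsf t+s)\le e^{s/T}\,\mathbb EX(\mathsf t),\qquad\frac1T\int_0^T\mathbb EX(t)\,dt\le e\,\mathbb EX(\mathsf t).\tag{A.1}$$

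*Step 1: a Riccati inequality.* Fix $h\le1$. Apply Lemma 3 at each $h'\in(0,h)$, keep the terms $m\le2/h$, and integrate over $h'$. By Lemma 2 and the monotonicity of $G$,
$$\sum_{m\le2/h}\frac{G(mh)}{m^3}\le8eLh\big(G(h)+2h^2/T+5\nu\big)^{1/2}.$$
Splitting at the multiples of $h$ gives
$$\int_h^1\frac{G(s)}{s^3}\,ds\le\frac8{h^2}\sum_{m\le2/h}\frac{G(mh)}{m^3}.$$

Write $h=e^{-u}$ and let $Z(u)$ denote this integral. Then $Z$ is finite and nondecreasing, and $Z'(u)=G(h)/h^2$. For $u\le3\ell$ we have $\nu/h^2\le e^{-2\ell}$. With $\varepsilon^2=1/T+e^{-2\ell}$ and an absolute constant $C_2$, it follows that
$$Z^2\le C_2L^2(Z'+\varepsilon^2)\qquad\text{on }[0,3\ell].$$

*Step 2: a time scale with little movement.* Suppose that $Z(2\ell)^2>2C_2L^2\varepsilon^2$. Then $Z'\ge Z^2/(2C_2L^2)$ on $[2\ell,3\ell]$. Integrating $Z'/Z^2$ gives $Z(2\ell)\le2C_2L^2/\ell$. So in every case
$$Z(2\ell)\le C(L^2/\ell+L\varepsilon).$$
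By the mean value theorem, some $u\in[\ell,2\ell]$ has $Z'(u)\le Z(2\ell)/\ell$. For the corresponding $h\le e^{-\ell}$, Lemma 2 gives
$$\frac{D(h)^2}{h^2}\le C\Big(\frac{L^2}{\ell^2}+\frac1T\Big).\tag{A.2}$$

*Step 3: amplitude.* Cover $[\mathsf t,\mathsf t+1]$ by $m=\lceil1/h\rceil$ consecutive windows of length $h$. Let $A_{ij}$ be the sum of $W_{ik}$ over the agents $k$ activated in window $j$. Then
$$\operatorname{osc}_{[\mathsf t,\mathsf t+1]}y_i\le\sum_{j=0}^{m-1}\Delta_i(\mathsf t+jh)+2\max_jA_{ij}.$$
The clocks are independent, so $\mathbb EA_{ij}^2\le h^2+h\sum_kW_{ik}^2$. Minkowski's inequality, (A.1), and Lemma 1 give
$$\mathbb E\,\mathrm{Amp}(\mathsf t)^2\le C\big(D(h)^2/h^2+h+\nu\big).$$
The amplitude bound follows from (A.2) and (A.1).

*Step 4: dissatisfaction.* Suppose that the last activation of agent $i$ up to time $t$ lies in $(t-j-1,t-j]$, where $0\le j\le t-1$. Her contribution to $\mathrm{Dis}$, before weighting, is then at most $\sum_{j'\le j}\operatorname{osc}_{[t-j'-1,t-j']}y_i$. She is inactive throughout $(t-j',t]$ with probability $e^{-j'}$. By the Cauchy–Schwarz inequality,
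$$\mathbb E\,\mathrm{Dis}(x(t))\le e^{-\lfloor t\rfloor}+\sum_{0\le j\le t-1}e^{-j/2}\big(\mathbb E\,\mathrm{Amp}(t-j-1)^2\big)^{1/2}.$$
Integrating over $[0,T]$ completes the proof. ∎

### Proof of Corollary 1

Start from an invariant measure and let $T\to\infty$ in Theorem 1. For the second claim, apply the ergodic theorem to
$$|I|\,U_T(I)\le\sum_{j=0}^{T-1}|\bar x(j+1)-\bar x(j)|,\tag{A.3}$$
and use $|\bar x(1)-\bar x(0)|\le\mathrm{Amp}(0)$. ∎

### Proof of Lemma 4

Extend $H$ to $\mathbb R^5$ by multiplying it by a cutoff in the new variables. Apply (2) and set the new variables to zero. Let $\omega'$ consist of the first $j$ coordinates of $\omega$. Since $\hat H$ has compact support,
$$\nabla H(u)=\iint\tfrac12\operatorname{sgn}(\omega'\cdot u-b)\;\omega'\;\partial_b^2\hat H(\omega,b)\,db\,d\omega .$$

Partition a bounded cylinder containing the support into $O(\epsilon^{-5})$ cells of diameter at most $\epsilon$. Let $c_i\mu_i$ be the integral of $\partial_b^2\hat H$ over cell $i$, and discard the cells where it is zero. Let $(\omega_i,b_i)$ be the value of $(\omega',b)$ at some point of the cell.

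On cell $i$ we have $c_it_i=\frac12\operatorname{sgn}(\omega'\cdot u-b)$, unless $|\omega'\cdot u-b|\le e+\epsilon(1+|u|)$. The exceptional set has measure $O(e+\epsilon(1+|u|))$. Replacing $\omega'$ by $\omega_i$ costs $O(\epsilon)$. This proves the estimate.

Changing the signs of $\omega_i,b_i,t_i$ together preserves both the hypothesis and the sum. So the last coordinate of $\omega_i$ can be made nonnegative. ∎

### Proof of Lemma 5

Each agent's $\zeta_k$-coordinate is at least the modulus of her $w_k$-coordinate, and her other coordinates are nonnegative. By the Cauchy–Schwarz inequality, $J_{ij}\ge0$.

The anchors give each shaper a degree of at least $C_1\gamma\mu_i$, so her threshold lies in $(0,1)$. This is immediate for the other agents. Counting gives $4n\le N\lesssim\epsilon^{-5}$.

Let $\Sigma=\sum_ia_i$. Its coordinates on $w_0$ and $\zeta_0$ are $O(\sqrt K)$, the latter is at least $\sqrt K$, and all others are $O(1)$. Also,
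$$\sum_i|a_i|^2\le4/n+C^K\eta^{1/2}\le5/n .$$
So $\mathrm{vol}=|\Sigma|^2+O(1/n)$ has order $K$. The Gram matrix of the $a_i$ is positive semidefinite. In both versions, therefore, $\nu\le\sum_i|a_i|^2/\mathrm{vol}\le2^{-K/2}$.

Let $\Sigma_0$ be the $w_0$-coordinate of $\Sigma$. If $\delta\le1/K$, then $\sum_{k\ge1}|w_k|=O(1)$, and
$$\mathrm{vol}\,(\bar x-\tfrac12)=\Sigma\cdot z+O(1/n)=\sqrt K\,\Sigma_0\cdot u_0+O(1).$$

It remains to show $|\Sigma_0|\ge c\sqrt K$. Apply Lemma 4 to $H_1$, with $e=0$, at a fixed point where its second partial derivative $\partial H_1/\partial(\operatorname{Im}u)$ is nonzero. This gives $\sum_i\mu_i\operatorname{Im}\omega_i\ge c$. The shapers of $H_1(u_0)$ thus contribute at least $c\sqrt K$ to $\operatorname{Im}\Sigma_0$. Those of $H_2(u_0)$ contribute a nonnegative amount, and all other agents contribute $O(1)$. ∎

### Proof of Lemma 6

Put $t_i=F_i(y_i)-\frac12$, so that $\mathcal Lz=\sum_ia_it_i-z$. At every state $|z|+|\mathcal Lz|\lesssim1$. Let $a_i^\circ$ be $a_i$ without its $\zeta'$-coordinates. Then
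$$\sum_{i\text{ outside the motor}}|a_i^\circ|^j\lesssim\eta^j\qquad(j=2,3).\tag{A.4}$$

*Step 1: the coordinates $\zeta_k$ are small.* If $|\zeta_k|>\epsilon$, each anchor of $\zeta_k$ has $t_i=-\frac12\operatorname{sgn}\zeta_k$. Hence $\operatorname{sgn}(\zeta_k)\mathcal L\zeta_k\le-1$. Taylor's formula and (A.4) give, at every state,
$$\mathcal L|\zeta_k|^3\le-3\zeta_k^2+C^K\big(\epsilon^2+|\zeta_k|\eta^2+\eta^3\big).$$
The left side has mean zero, so $\mathbb E\zeta_k^2\lesssim\eta^3$.

*Step 2: the drift of a gear.* A shaper's field, divided by $\gamma\mu_i$, differs from $\omega_i\cdot\Gamma w$ by at most $C^K(\epsilon+\max_k|\zeta_k|)$. The kickers contribute at most $\eta$ to the $w_k$-coordinate of $\sum_ia_it_i$. By Lemma 4,
$$\big|\mathcal Lw_k-(\nabla_{w_k}\mathcal U-w_k)\big|\le\eta+\mathcal E,\qquad\mathcal E=C^K\big(\epsilon+\max_k|\zeta_k|\big).\tag{A.5}$$
Step 1 gives $\mathbb E\mathcal E^2\lesssim\eta^3$.

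*Step 3: the kickers never stop.* In the loop-free version, the two kickers of gear $k$ are joined by a weight of at least $\eta^{1/2}$, while their other weights sum to $\lesssim\eta$. Each field thus has the sign of the partner's $\sigma$, and exactly one of the two is dissatisfied. In the looped version, the single kicker's loop dominates her field, so she is always dissatisfied. In both cases $w_k$ makes jumps of size $\eta$ at rate one.

*Step 4: the gears stay near their circles.* Fix a smooth function $\varphi$ such that:

- $\varphi(\rho)=\rho^2$ on $[0,\frac14]$;
- $\varphi'(\rho)$ has the sign of $1-\rho$ for $\rho>0$;
- $\varphi'(\rho)=(1-\rho)^3$ near $1$, and $\varphi'=-1$ for large $\rho$.

Let $f=R_k^2\varphi(\rho_k)$ and $d=\min(1,|\rho_k-1|)$.

Suppose first that $\rho_k<\frac18$. Then $f=|w_k|^2$ before and after any jump, and $w_k\cdot(\nabla_{w_k}\mathcal U-w_k)\ge2|w_k|^2$. By (A.5) and Step 3,
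$$\mathcal Lf\ge4|w_k|^2-2|w_k|(\eta+\mathcal E)+\eta^2\ge\tfrac12(\eta^2-\mathcal E^2).$$

Now suppose that $\rho_k\ge\frac18$. The radial component of $\nabla_{w_k}\mathcal U-w_k$ is
$$(1+R_k)\beta(\rho_k)-R_k\rho_k\big(1-\chi_0(\rho_k)\big),$$
plus terms of total size at most $|\chi'(\rho_k)|(4\|\Psi\|_\infty+\|\Psi_*\|_\infty)$. By the choice of $\beta$, it has the sign of $1-\rho_k$ and size at least $C^{-K}d$.

In this region $|\varphi'|$ has order $d^3$, and the Hessian of $f$ is $O(d^2)$. The third derivatives of $f$ are $\lesssim1$ everywhere. Hence
$$\mathcal Lf\ge C^{-K}d^4-C^K\big(d^3(\eta+\mathcal E)+d^2\eta^2+\eta^3\big).$$
By Young's inequality, with a larger $C$,
$$\mathcal Lf\ge C^{-K}d^4-C^K(\eta^3+\mathcal E^2).$$

Since $\mathbb E\mathcal Lf=0$, the two cases give
$$\eta^2\,\mathbb P\big(\rho_k<\tfrac18\big)+\mathbb E\big[d^4\,\mathbf 1[\rho_k\ge\tfrac18]\big]\lesssim\eta^3 .$$
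Thus $\mathbb Ed^4\lesssim\eta$. As $|\rho_k-1|\lesssim d$, we obtain $\mathbb E\delta^2\lesssim\eta^{1/2}$.

*Step 5: proof of (5).* If $\delta\le\frac14$, the radial component above is $\lesssim\delta$. Also $\partial\mathcal U/\partial\theta_k=r_k(q_{k+1}-q_k)$, because $2r_{k+1}=r_k$. Since $R_k^2=r_k^2m_k$, (5) follows from (A.5). If $\delta>\frac14$, then (5) holds because its left side is $\lesssim1$. ∎

From here on, call a quantity *negligible* if its modulus is $\lesssim\delta+\eta$. Its $L^2$ norm is then $\lesssim\eta^{1/4}$. We choose $C_0$ so large that this norm is at most $K^{-3}$ in each of the uses below.

### Proof of Lemma 7

Let $\xi\ge0$ be a smooth $2\pi$-periodic function of mean one, supported where $\psi=1$. Let $\Xi$ be a periodic primitive of $1-\xi$, and put
$$f=r_k\,\chi(\rho_{k-1})\chi(\rho_k)\,\Xi(\phi_k).$$
By (5) and (A.4), up to a negligible term,
$$\mathcal Lf=\big(1-\xi(\phi_k)\big)(v_k-v_{k-1}).$$
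Therefore
$$\mathbb E(v_k-v_{k-1})\le\mathbb E\big[\xi(\phi_k)(v_k-v_{k-1})\big]+K^{-3}.$$

Where $\xi(\phi_k)>0$, we have $q_k=\kappa_k$, and we claim that $v_k\le1/K\le v_{k-1}$.

- If $k<K$, then $v_k\le\kappa_{k+1}-\kappa_k=1/K$. If $k=K$, then $v_K\le\|\psi_*\|_\infty/\lambda\le1/K$.
- If $k>1$, then $v_{k-1}\ge\kappa_k-\kappa_{k-1}=1/K$. If $k=1$, then $v_0=\kappa_1/K\ge1/K$.

So the last expectation is nonpositive. ∎

### Proof of Lemma 8

A motor agent's flip changes $s$ by $\pm1$. The only other agents that affect $s$ are the shapers of the ratchet. The sizes of their jumps in $s$ sum to $O(n/\lambda)$, because $nr_K=1/\lambda$. The implied constant depends on $S$, which is fixed before $K$.

*Step 1: the motor never stops.* Let $\gamma_*n$ be the number of dissatisfied motor agents. We claim that $\frac12\le\gamma_*\le4$.

Suppose that $s>\frac12$ in the loop-free version, or $s>0$ in the looped version. Then all motor fields are positive, and the motor's $t_i$ sum to $-n$. Its $\sigma_i$ sum to $s+O(n/\lambda)$. So at least $n/2$ motor agents are dissatisfied, and $\mathcal Ls\le-n/2$. The case $s\le-\frac12$, respectively $s\le0$, is symmetric.

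There remains the case $-\frac12<s\le\frac12$ in the loop-free version. The field of motor agent $i$ is $(s-\sigma_i)/n^2$, so all $n$ conformists are dissatisfied. This proves the claim.

When $|s|\le\frac12$ we have $|\mathcal Ls|\le3n$. The squared jumps of $s$ sum to at most $5n$. Hence $\mathcal Ls^2\le-n|s|+9n$ at every state, and
$$\mathbb E|s|\le9.\tag{A.6}$$

*Step 2: the ratchet turns.* Fix a smooth $2\pi$-periodic $g\ge0$ of mean one such that, modulo $2\pi$,
$$g=0\text{ on }[-0.1,0.1],\qquad g\ge0.1\text{ outside }[-0.2,0.2],\qquad\int_1^2g\ge\pi+1 .$$
Such a function exists because $\pi+1+0.2\pi<2\pi$. Let $\Upsilon$ be a periodic primitive of $g-1$, and put $f=n^{-1}\chi(\rho_K)\Upsilon(\vartheta)$.

A motor flip changes $\vartheta$ by $\pi$ modulo $2\pi$. We compute these jumps exactly and treat the others by (5) and (A.4). Up to a negligible term,
$$\mathcal Lf=Y-\lambda v_K+O(1/\lambda),\qquad Y=g(\vartheta)\,\lambda v_K+\gamma_*\Big(\int_\vartheta^{\vartheta+\pi}g-\pi\Big).$$

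Suppose that $|s|\le S$. Then $\lambda v_K=\psi_*(\vartheta)-q_K$, which is at least $198$ wherever $g(\vartheta)>0$. Take $\vartheta\in[-\pi,\pi]$.

- If $|\vartheta|\le0.2$, then $[\vartheta,\vartheta+\pi]$ contains $[1,2]$, so $Y\ge\gamma_*\ge\frac12$.
- Otherwise, $Y\ge19.8-4\pi\ge\frac12$.

At every state, $|Y|$ is bounded by a constant independent of $S$ and $K$. By (A.6) and Markov's inequality, we can fix $S$ so that $\mathbb EY\ge\frac13$. Then $\mathbb E\mathcal Lf=0$ gives $\lambda\,\mathbb Ev_K\ge\frac14$ for large $K$. ∎

### Proof of Theorem 2

Lemma 5 gives the stated properties of the network. Start the chain from any invariant measure. Lemmas 7 and 8 give
$$\mathbb Ev_0\ge\frac1{4\lambda}-\frac1{K^2}\ge\frac cK .$$
At every state $|v_0|\le2/K$ and $|u_0|\le C$.

Write $O_2(a)$ for a random variable whose $L^2$ norm is $O(a)$. By (A.4), the martingale part of $u_0$ has variance $\lesssim\eta^2$ on $[0,1]$. So (5) gives, for $0\le t\le1$,
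$$u_0(t)-u_0(0)=\mathrm i\int_0^tv_0u_0+O_2(K^{-3})=O_2(K^{-1}).$$
Substituting the second estimate into the integral yields
$$u_0(1)-u_0(0)=\mathrm i\,u_0(0)\int_0^1v_0+O_2(K^{-2}).\tag{A.7}$$

Call the step from time $j$ to $j+1$ *regular* if $\delta\le1/K$ at both ends and $|u_0(j+1)-u_0(j)|\le0.1$. By Chebyshev's inequality, a step is irregular with probability $O(K^{-2})$.

Let $\Theta_j$ be the principal argument of $u_0(j+1)/u_0(j)$ on regular steps, and zero otherwise. Then $|\Theta_j|\le0.2$. On a regular step,
$$\Theta_0=\operatorname{Im}\frac{u_0(1)-u_0(0)}{u_0(0)}+O\big(|u_0(1)-u_0(0)|^2\big).$$
By (A.7), $\mathbb E\Theta_0=\mathbb Ev_0+O(K^{-2})\ge c/K$.

Take $I=[\frac12-\frac{c_1}4,\frac12+\frac{c_1}4]$. By Lemma 5, at the ends of regular steps, $\bar x$ lies above $I$ when $\cos(\theta_0-\theta^*)\ge\frac12$, and below $I$ when this cosine is at most $-\frac12$. A regular step cannot jump over either arc. A run of regular steps with total angle $\Theta$ therefore contains at least $\Theta/(2\pi)-2$ upcrossings.

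The number of maximal runs is at most the number of irregular steps plus one. Now start from any state and apply the ergodic theorem in the closed class that the chain enters. Almost surely,
$$\liminf_{T\to\infty}\frac{U_T(I)}T\ge\frac{\mathbb E\Theta_0}{2\pi}-O(K^{-2})\ge\frac cK.$$

By (A.3), $\mathbb E\,\mathrm{Amp}(0)\ge c/K$ under the invariant measure of each closed class. Every invariant measure is a mixture of these. ∎

### Proof of Theorem 3

Place $n/3$ conformists and $2n/3$ neighbor imitators in the first community. Place $2n/3$ conformists and $n/3$ nonconformists in the second. Conformists and imitators have the payoff matrix $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$, and nonconformists have $\left(\begin{smallmatrix}2&3\\3&2\end{smallmatrix}\right)$. All thresholds equal $\frac12$.

Let $z_k$ be the average of $x_i-\frac12$ over community $k$, and put
$$h_1=z_1+\tfrac12z_2,\qquad h_2=\tfrac12z_1+z_2,\qquad s_k=\operatorname{sgn}h_k .$$
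An agent in community $k$ observes $\frac12+\frac23h_k$, and $\bar x=\frac12+\frac13(h_1+h_2)$. There are no ties, since $4nh_k$ is an odd integer.

Fix an invariant measure. Everyone is adjacent to the nonconformists, who earn the most. The imitators therefore choose the nonconformists' best response, unless all nonconformists are dissatisfied.

This exceptional event has probability at most $6/n$. Indeed, the set of states where all nonconformists play a given strategy is entered at rate at most one. It is left at rate $n/3$ whenever that strategy is not their best response, and the two flows balance.

Outside the exceptional event,
$$\mathcal Lh_1=\frac{s_1}6-\frac{s_2}4-h_1,\qquad\mathcal Lh_2=\frac{s_1}{12}-h_2 .\tag{A.8}$$
Put $H=|h_1|+3|h_2|$. By convexity, outside that event,
$$\mathcal LH\ge s_1\mathcal Lh_1+3s_2\mathcal Lh_2=\tfrac16-H .$$
Hence $\mathbb EH\ge\frac16-O(1/n)$. As $H\le3$, we get $\mathbb P(H\ge\frac1{12})\ge c$ for large $n$.

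Consider the planar system with right-hand side (A.8), convexified on the axes. In each open quadrant, solutions move toward a point in the next quadrant counterclockwise. They cross the half-axes transversally, so away from the origin they are unique, depend continuously on their initial values, and satisfy $\dot H=\frac16-H$.

Solutions that start with $\frac1{12}\le H\le3$ therefore approach the periodic orbit $\{H=\frac16\}$ uniformly. On this orbit, $\bar x$ ranges over $[\frac12-\frac1{18},\frac12+\frac1{18}]$. The orbit spends times $\ln3$ and $\ln\frac53$ in alternate quadrants, so its period is $2\ln5$. This number is irrational, so samples at integer times are dense in the orbit. By compactness, there is an integer $T_0$ such that every one of these solutions upcrosses $[0.449,0.551]$ at integer times up to $T_0$.

By Dynkin's formula, Doob's inequality, and the bound on the exceptional event, the stationary process satisfies the integral form of (A.8) on $[0,T_0]$ up to an error that tends to zero uniformly in probability. By the Arzelà–Ascoli theorem, paths with vanishing error have subsequences converging to solutions of the convexified system. Hence
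$$\mathbb P\big(U_{T_0}([0.45,0.55])\ge1\big)\ge c/2$$
for large $n$, uniformly over invariant measures. The ergodic theorem, applied to consecutive windows of length $T_0$, completes the proof. ∎
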